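# A Dichotomy for Online Sleeping Combinatorial Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kale, Lee and Pál showed that six online combinatorial optimization problems become hard when elements can be unavailable, by constructing a special family of instances for each. We ask exactly which families of instances are hard. The answer depends on the *detour number* $N$: the maximum, over actions $A$, of the number of distinct sets $V\setminus A$, where $V$ is an action. For every decision set on $d$ elements with a linear optimization oracle, we give an algorithm with per-action regret $\widetilde O(Nd^{3/2}\sqrt T)$ and running time $N\cdot\mathrm{poly}(d,T)$. Conversely, *every* instance of the six problems (on acyclic graphs, in the case of paths), and every matroid, encodes online agnostic learning of disjunctions over $\Omega(\log N)$ variables. Under an exponential-time hypothesis for that learning problem, a family of such instances therefore has an efficient no-regret algorithm if and only if $N\le\mathrm{poly}(d)$. We show that the hypothesis is also necessary when algorithms may take advice. The main tool is a Sauer–Shelah type inequality that does not depend on the size of the ground set.

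## 1 Introduction

In online combinatorial optimization, a learner repeatedly picks a subset of $d$ elements from a fixed decision set, such as the paths or the spanning trees of a graph, and pays the losses of the elements picked. In the *sleeping* variant, some elements are withdrawn in each round. The learner must then do nearly as well as each fixed action on the rounds in which that action is available.

Two extremes are understood. With polynomially many actions, one can list them and run a sleeping experts algorithm (Freund et al., 1997). At the other end, Kale, Lee and Pál (2016) proved that a problem is as hard as PAC learning DNF expressions if its instances include a certain gadget with exponentially many actions. They built such gadgets for paths, spanning trees, $k$-subsets, truncated permutations, matchings and cuts.

A learner, however, does not choose its graph. Could some other family of networks, with too many paths to list, admit an efficient algorithm? More generally, *which families of instances are tractable?*

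We answer this question for all six problems, taking graphs to be acyclic in the case of paths. Call $V\setminus A$ the *detour* of an action $V$ from an action $A$, and let $N$ be the largest number of distinct detours from a single action. We prove the following.

- On every decision set, polynomially many detours and an optimization oracle suffice for an efficient algorithm with $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret (Section 4).
- Every instance with a structural property that we call lightness encodes the learning of disjunctions over $\Omega(\log N)$ variables (Section 5).
- All instances of the six problems are light. So are all matroids, the perfect matchings of every bipartite graph, and all decision sets closed under subsets or supersets (Section 6).

These three statements are unconditional. With the hypothesis of Section 3, they give the classification in Figure 1. For paths and matchings, no family is tractable unless its actions can be listed. For matroids, the number of actions is the wrong measure. Choosing $\log\log d$ out of $d$ items is hard, while choosing all but $\log d$ items is tractable, although it offers far more actions.

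| Decision set | Detour number $N$ | Tractable if and only if |
|---|---|---|
| Paths in a DAG | number of paths | $N\le\mathrm{poly}(d)$ |
| Bases of a matroid | most independent sets disjoint from one basis | $N\le\mathrm{poly}(d)$ |
| Spanning trees of $G$ | most forests disjoint from one tree | $\prod_v(1+\deg_{G-A}v)\le\mathrm{poly}(d)$ |
| $k$-subsets | $\sum_{i\le k}\binom{d-k}{i}$ | $\min\{k,(d-k)/\log d\}=O(1)$ |
| $k$-truncated permutations of $m$ objects | $m!/(m-k)!$ | $k=O(1)$ |
| Maximal matchings; bipartite perfect matchings | number of such matchings | $N\le\mathrm{poly}(d)$ |
| Cuts | $2^{d-\lambda}$ | $d-\lambda=O(\log d)$ |

*Figure 1: Classification of arbitrary families of instances. Here $A$ is any one spanning tree, and $\lambda$ is the size of a smallest cut. The "only if" directions assume Hypothesis 1.*

### 1.1 Related Work

**Online Sleeping Optimization.** The closest work is that of Kale, Lee and Pál (2016). It answered a question of Koolen, Warmuth and Adamskiy (2015) and built on a reduction of Kanade and Steinke (2014). Our reduction reuses its decomposition of a disjunction into disjoint conjunctions. The new difficulty is to find room for those conjunctions inside an arbitrary instance.

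Other work obtains efficient algorithms by restricting the availabilities (Neu and Valko, 2014; Shayestehmanesh et al., 2019), by relaxing the regret (Emamjomeh-Zadeh et al., 2020), or by assuming an oracle that optimizes over subsequences of rounds (Deng et al., 2024). We know of no earlier classification by decision set. The form of our question follows structural dichotomies in constraint satisfaction, such as that of Grohe (2007).

**Learning DNF Expressions.** Klivans and Servedio (2001) learn $s$-term DNF over $n$ variables in time $2^{O(n^{1/3}\log n\log s)}$. Diakonikolas, Kane and Ren (2025) agnostically learn disjunctions in time $2^{\widetilde O(n^{1/3}\log(1/\epsilon))}$. Polynomial-time learning of DNF is ruled out under assumptions on random $k$-SAT (Daniely and Shalev-Shwartz, 2016) or on LWE (Vardi, 2026). An exact boundary requires a finer assumption, as Section 5.3 shows.

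**Set Systems.** Our counting argument uses a Bloom filter in which the number of hash functions depends on the element (Bloom, 1970; Bruck et al., 2006). It also applies the Sauer–Shelah lemma to traces on small sets, as do Balogh et al. (2024) in their work on sunflowers.

## 2 Preliminaries

An *instance* consists of a ground set $U$ of $d\ge2$ elements and a nonempty decision set $\mathcal D\subseteq2^U$. In round $t$ the learner sees a set $S_t\subseteq U$ of sleeping elements and picks an action $V_t$ from
$$\mathcal A_t=\{V\in\mathcal D: V\cap S_t=\emptyset\}.$$
It then observes $\ell_t:U\to[-1,1]$ and pays $\ell_t(V_t)=\sum_{e\in V_t}\ell_t(e)$. Rounds with $\mathcal A_t=\emptyset$ are ignored. The *per-action regret* is
$$\mathrm{Regret}_T(V)=\sum_{t:\,V\in\mathcal A_t}\big(\ell_t(V_t)-\ell_t(V)\big).$$
An algorithm *has regret $R$* if $\mathbb E\,\mathrm{Regret}_T(V)\le R$ for every $V\in\mathcal D$ and every sequence $(S_t,\ell_t)_{t\le T}$ fixed in advance. The horizon $T\ge2$ is known, and $\log$ is to base 2.

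A *problem* is any family of instances, each described by $\mathrm{poly}(d)$ bits. It is *tractable* if some algorithm has per-round time $\mathrm{poly}(d,T)$ and regret $\mathrm{poly}(d)\,T^{1-\delta}$ on all of them, for a constant $\delta>0$.

The *trace* of $\mathcal D$ on $X\subseteq U$ is $\mathcal D|_X=\{V\cap X:V\in\mathcal D\}$. The *detour number* is
$$N=\max_{A\in\mathcal D}\ \big|\mathcal D|_{U\setminus A}\big|\ \le\ |\mathcal D|.$$

A *test* is a set $Q\subseteq U$, and its *outcome* on $V$ is $\mathbf 1[V\cap Q\neq\emptyset]$. A family $\mathcal F$ *shatters* $m$ tests if its members produce all $2^m$ outcome vectors. The *test dimension* $\nu(\mathcal F)$ is the largest number of tests that $\mathcal F$ shatters. We use three facts.

**(F1)** If $\mathcal F\subseteq\mathcal D|_B$, then $\nu(\mathcal F)\le\nu(\mathcal D)$. To see this, intersect the tests with $B$.

**(F2)** $\nu(\mathcal D)\le\log N$. Indeed, some action $A$ avoids all the shattered tests, and actions with different outcomes have different detours from $A$.

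**(F3)** Any $m$ tests have at most $\Phi(m,\nu)=\sum_{i\le\nu}\binom mi$ outcome vectors on $\mathcal F$, where $\nu=\nu(\mathcal F)$. This is the lemma of Sauer (1972) and Shelah (1972).

## 3 Online Agnostic Learning of Disjunctions

In each round of this problem, the learner sees $x_t\in\{0,1\}^n$, predicts $\widehat y_t\in\{0,1\}$, and then sees a label $y_t$. Its regret is the largest expected value, over disjunctions $\phi$ of literals on distinct variables, of
$$\sum_{t=1}^T\big(\mathbf 1[\widehat y_t\ne y_t]-\mathbf 1[\phi(x_t)\ne y_t]\big).$$
Running Hedge (Freund and Schapire, 1997) over all disjunctions takes time $2^{O(n)}$ per round. We assume that exponential dependence on $n$ is unavoidable when the dependence on $T$ is a fixed polynomial.

**Hypothesis 1.** *There are no constants $C,\delta>0$ and function $g(n)=2^{o(n)}$ for which some algorithm, for infinitely many $n$ and all $T$, has per-round time $g(n)T^C$ and regret $g(n)T^{1-\delta}$. The algorithm may use $g(n)$ bits of advice depending only on $n$.*

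Suppose that the hypothesis fails. Online-to-batch conversion and the reduction of Kearns, Schapire and Sellie (1994) then learn $s$-term DNF in time $2^{o(n)}\mathrm{poly}(s,1/\epsilon)$, with advice and for infinitely many $n$. In particular, they learn functions of $k=\gamma n$ unknown variables in time $2^{O(k)}$, where the constant in the exponent does not depend on the constant $\gamma>0$. We know of no such algorithm. Statistical query algorithms need complexity $\binom nk^{\Omega(1)}\ge2^{\Omega(k\log(1/\gamma))}$ for this task (Blum et al., 1994).

Hypothesis 1 is stronger than the absence of a polynomial-time online learner, and we do not derive it from a standard cryptographic assumption. Section 5.3 shows that it is equivalent to our classification for algorithms with advice.

## 4 General Algorithm

In this section we have an oracle that minimizes linear functions over $\mathcal D$. Large weights force elements into or out of its answer. So for any $J\subseteq X\subseteq U$ we can optimize over the *fiber* $\{V\in\mathcal D:V\cap X=J\}$, or detect that it is empty. By backtracking, we can list $\mathcal D|_X$ with $O(d)$ oracle calls per member.

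Suppose first that all sleeping sets lie in a known set $X$ that is disjoint from some action. Then there are at most $N$ fibers, and the actions in a fiber are all awake or all asleep. Define a learner $\mathsf L_X$ that treats the fibers as sleeping experts. Each fiber runs its own copy of Follow the Perturbed Leader on the rounds in which it is awake. We use two known guarantees.

- Follow the Perturbed Leader, with the doubling trick, has expected regret $O(d^{3/2}\sqrt m)$ after $m$ rounds (Kalai and Vempala, 2005).
- AdaNormalHedge, with at most $N$ sleeping experts and losses in $[0,1]$, has regret $O(\sqrt{m\log(NT)})$ to each expert that is awake in $m$ of at most $T$ rounds (Luo and Schapire, 2015, Theorem 3).

Losses of actions lie in $[-d,d]$, and $N\le2^d$. Hence $\mathsf L_X$ has expected regret at most
$$\rho\sqrt m,\qquad\text{where }\rho=O\big(d^{3/2}\sqrt{\log T}\big),\tag{1}$$
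to every action that is awake in $m$ of its rounds.

In general no single $X$ will do. Each $S_t$ lies in the complement of some action, but using a new learner in every round would teach us nothing. Algorithm 1 therefore lets the awake actions vote for sets $X$, and hands the round to the most popular set that contains $S_t$. Each round produces at most $N$ votes, so few sets become popular. Each action votes for at most $N$ different sets over the whole game, so most of its rounds go to popular sets.

> **Algorithm 1: Learning with few detours**
>
> Keep a counter $c(X)$, initially zero, for every $X\subseteq U$. Store only the nonzero counters. For $t=1,\dots,T$:
>
> 1. Receive $S_t$, and find an action $A_t\in\mathcal A_t$ by a deterministic rule.
> 2. Increase $c(X)$ by one for each distinct set $X$ in $\{U\setminus(A_t\cup V):V\in\mathcal A_t\}$.
> 3. Among the sets containing $S_t$, let $X_t$ have the largest counter, breaking ties lexicographically.
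> 4. Play the action chosen by $\mathsf L_{X_t}$, and pass $\ell_t$ to that learner only.

**Theorem 1.** *On every instance, Algorithm 1 takes $N\cdot\mathrm{poly}(d,T)$ time and oracle calls per round, and has regret $O(Nd^{3/2}\sqrt T\log^{3/2}T)$.*

*Proof.* Since $S_t\subseteq U\setminus A_t$, an action is awake exactly when its detour from $A_t$ avoids $S_t$. So step 2 can be carried out by listing $\mathcal D|_{U\setminus A_t}$. It increases between 1 and $N$ counters. Each belongs to a set that contains $S_t$ and is disjoint from an action. Thus $\mathsf L_{X_t}$ is well defined, and the time bound follows. The sets $X_t$ depend only on the sleeping sets, so (1) applies to every learner.

Say that round $t$ has *level* $j$ if $2^j\le c(X_t)<2^{j+1}$ in step 3. There are at most $1+\log T$ levels. The counters sum to at most $NT$, so at most $NT/2^j$ distinct sets are chosen in rounds of level $j$.

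Fix $V\in\mathcal D$. In a round where $V$ is awake, step 2 increases the counter of $Y_t=U\setminus(A_t\cup V)$. This set is determined by the detour $A_t\setminus V$, so it takes at most $N$ values over the whole game. If the round has level $j$, then $c(Y_t)\le c(X_t)<2^{j+1}$. Hence $V$ is awake in at most $N2^{j+1}$ rounds of level $j$.

Let $m_{X,j}$ count the rounds of level $j$ in which $V$ is awake and $X_t=X$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathrm{Regret}_T(V)\le\rho\sum_j\sum_X\sqrt{m_{X,j}}\le\rho\sum_j\sqrt{\frac{NT}{2^j}\cdot N2^{j+1}}\le\rho\,(1+\log T)\,N\sqrt{2T}.\qquad\square$$

## 5 General Hardness Result

We now give a condition under which many detours force hardness.

**Definition 1.** Let $\kappa\ge1$. An instance with detour number $N$ is **$\kappa$-light** if there are a set $B\subseteq U$ and a family $\mathcal F\subseteq\mathcal D|_B$ with the following properties.

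1. **(Sparsity)** Every member of $\mathcal F$ has at most $\kappa\log N$ elements.
2. **(Abundance)** $|\mathcal F|\ge N/2$.

The argument has two parts. First, shattered tests can play the role of literals, because the adversary can put a whole test to sleep. Second, a light instance shatters $\Omega(\log N)$ tests, although the definition asks for no product structure.

One further test $Q_\star$ represents the label. Losses are linear, so they cannot express whether an action meets $Q_\star$. We therefore try each of its elements in parallel.

> **Algorithm 2: Learning disjunctions**
>
> **Input:** a sleeping algorithm for $\mathcal D$, and $2n+1$ shattered tests, named $Q_\star$ and $Q_{i,b}$ for $i\in[n]$, $b\in\{0,1\}$.
>
> Start one copy of the sleeping algorithm for each $e\in Q_\star$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$, and give every copy the set $S_t=\bigcup_iQ_{i,1-x_t(i)}$.
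> 2. If copy $e$ plays $V_t^e$, regard $\mathbf 1[e\notin V_t^e]$ as its prediction.
> 3. Predict by running Hedge over the copies, and receive $y_t$.
> 4. Give copy $e$ the loss $2y_t-1$ on $e$, and zero on all other elements.

**Lemma 2.** *Suppose that $\nu(\mathcal D)\ge2n+1$ and that the sleeping algorithm has regret $R$. Then Algorithm 2 has regret $(n+1)R+\sqrt{T\ln d}$.*

*Proof.* Identify a conjunction $\tau$ with the set of pairs $(i,b)$ for which it requires $x(i)=b$. For $z\in\{0,1\}$, shattering provides an action $V_{\tau,z}$ that meets $Q_{i,b}$ exactly when $(i,b)\in\tau$, and meets $Q_\star$ exactly when $z=1$. This action is awake if and only if $x_t$ satisfies $\tau$. In particular, $V_{\emptyset,0}$ is always awake.

Fix a disjunction $\phi$ of $r\le n$ literals. Let $\tau_0$ say that all of them are false. For $1\le j\le r$, let $\tau_j$ say that the $j$th literal is the first true one. In each round, exactly one of the actions
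$$V_{\tau_0,1},\ V_{\tau_1,0},\ \dots,\ V_{\tau_r,0}$$
is awake. Choose $e\in V_{\tau_0,1}\cap Q_\star$. The other $r$ actions avoid $Q_\star$, so the awake action $V$ in this list always satisfies $\mathbf 1[e\notin V]=\phi(x_t)$.

Under the losses given to copy $e$, every action $V$ satisfies
$$\ell_t(V)+1-y_t=\mathbf 1\big[\,\mathbf 1[e\notin V]\ne y_t\,\big].$$
So the regret of that copy's predictions to $\phi$ is the sum of its regrets to the $r+1$ listed actions. Hedge adds at most $\sqrt{T\ln d}$. $\square$

### 5.1 Test Dimension of Light Instances

Applying (F3) to the $d$ singleton tests gives only $\nu(\mathcal D)\ge\log|\mathcal D|/\log(d+1)$. This is of no use to us until $|\mathcal D|=d^{\omega(\log d)}$. The next theorem removes the dependence on $d$.

**Theorem 3.** *Let $\mathcal F$ be a family of at least two subsets of a finite set, and let $\kappa\ge2$. If every member has at most $\kappa\log|\mathcal F|$ elements, then*
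$$\nu(\mathcal F)\ \ge\ \frac{\log|\mathcal F|}{135\log\kappa}.$$

*Proof.* Write
$$\nu=\nu(\mathcal F),\qquad L=\log|\mathcal F|,\qquad k=\kappa L,\qquad K=20\log\kappa,\qquad h=L/K.$$
We construct $\kappa^{O(1)}L$ random tests, placing each element in a number of tests that reflects how informative it is.

*Step 1: measuring information.* Order the ground set, write each member as an increasing sequence, and form the tree of prefixes. Let $n(u)$ count the members that begin with the prefix $u$. For $e\in V\in\mathcal F$, let $u$ be the part of $V$ before $e$, and put $p_V(e)=n(ue)/n(u)$.

These ratios sum to at most 1 over the edges leaving any node. They also telescope, so $\prod_{e\in V}p_V(e)\ge2^{-L}$. Hence the nonnegative integers
$$a_V(e)=\left\lfloor\frac1K\log\frac1{p_V(e)}\right\rfloor$$
satisfy $\sum_{e\in V}a_V(e)\le h$.

*Step 2: removing the dependence on $V$.* Let $q=h/(k+h)=1/(1+\kappa K)$. Draw independent integers $a(e)\ge0$ with $\Pr[a(e)=j]=(1-q)q^j$. The probability that $a$ agrees with $a_V$ on all of $V$ is at least
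$$(1-q)^kq^h\ \ge\ \big(3(1+\kappa K)\big)^{-h}\ \ge\ 2^{-0.35L}.$$
The first inequality uses $(1+h/k)^k\le3^h$. The second uses $\log\kappa=0.05K$ and $\log(3(1+K))\le0.3K$, which holds for $K\ge20$.

So we can fix $a$ and a subfamily $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\ge2^{0.65L}$, such that $a(e)=a_V(e)$ whenever $e\in V\in\mathcal G$.

*Step 3: random tests.* Start with $m=\lceil2^K(2k+h)\rceil$ empty tests. Each element $e$ draws $a(e)+2$ of them, independently and uniformly, and joins them. A member $V\in\mathcal G$ meets at most $2k+h\le2^{-K}m$ tests.

Say that $W\in\mathcal G$ *collides* with $V$ if they have the same outcome vector. For this to happen, all draws of the elements of $W\setminus V$ must land in tests met by $V$. These draws are independent of the draws of the elements of $V$. Therefore
$$\Pr[W\text{ collides with }V]\le\prod_{e\in W\setminus V}2^{-K(a(e)+2)}\le\prod_{e\in W\setminus V}2^{-K}p_W(e).\tag{2}$$

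*Step 4: counting collisions.* Fix $V\in\mathcal G$ and $I\subseteq V$, and consider the members $W\in\mathcal G$ with $W\cap V=I$. We claim that the right side of (2), summed over them, is at most $(1+2^{-K})^k$.

Take the subtree formed by their prefixes. Give weight 1 to the edges labeled by elements of $V$, and weight $2^{-K}n(ue)/n(u)$ to every other edge $(u,ue)$. The right side of (2) is the product of the weights along $W$. At a node $u$ there are two cases.

1. If $I\not\subseteq u$, then no such $W$ ends at $u$. At most one outgoing edge has its label in $V$, since that label must be the least element of $I\setminus u$.
2. If $I\subseteq u$, then at most one such $W$ ends at $u$, and no outgoing edge has its label in $V$.

In both cases the remaining outgoing edges have total weight at most $2^{-K}$. By induction, the completions of a node of height $r$ have total weight at most $(1+2^{-K})^r$. The root has height at most $k$, which proves the claim.

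By (F3), applied to the singletons of $V$, at most $\Phi(|V|,\nu)\le\Phi(m,\nu)$ sets $I$ occur. Let $Z_V\ge1$ count the members of $\mathcal G$ that collide with $V$, including $V$ itself. Then
$$\mathbb E Z_V\le\Phi(m,\nu)\,(1+2^{-K})^k.$$

*Step 5: conclusion.* The number of outcome vectors on $\mathcal G$ equals $\sum_{V\in\mathcal G}1/Z_V$, and it is at most $\Phi(m,\nu)$ by (F3). Taking expectations and using Jensen's inequality gives
$$2^{0.65L}\le|\mathcal G|\le\Phi(m,\nu)^2\,(1+2^{-K})^k.$$
Since $\log(1+z)\le1.5z$ for $z\ge0$, we have $k\log(1+2^{-K})\le1.5\kappa^{-19}L\le0.05L$. Thus $\log\Phi(m,\nu)\ge0.3L$.

Finally, $m\le3\kappa^{21}L\le\kappa^{23}L$, and $\Phi(m,\nu)\le z^{-\nu}(1+z)^m$ for every $z\in(0,1]$. Taking $z=\kappa^{-27}$ gives
$$0.3L\le27\nu\log\kappa+1.5\kappa^{-4}L\le27\nu\log\kappa+0.1L.\qquad\square$$

The factor $\log\kappa$ is optimal up to a constant. Take $r$ disjoint ordered sets of size $\kappa$, and let $\mathcal F$ consist of the unions of one prefix from each. Then $\log|\mathcal F|=r\log(\kappa+1)$, and members have at most $\kappa r$ elements. Given $r+1$ tests, mark for each ordered set one test containing its earliest tested element, if there is one. A member that meets an unmarked test also meets a marked one. So $\nu(\mathcal F)\le r$.

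**Corollary 4.** *Every $\kappa$-light instance with $N\ge4$ satisfies*
$$\frac{\log N}{270\log(2\kappa)}\ \le\ \nu(\mathcal D)\ \le\ \log N.$$

*Proof.* The family in Definition 1 has $\log|\mathcal F|\ge\frac12\log N$, so its members have at most $2\kappa\log|\mathcal F|$ elements. Apply Theorem 3, (F1) and (F2). $\square$

### 5.2 The Dichotomy

**Theorem 5.** *Consider a problem whose instances are $\kappa$-light for a constant $\kappa$.*

1. *If $N\le\mathrm{poly}(d)$, and linear optimization over $\mathcal D$ takes time $\mathrm{poly}(d,N)$, then the problem is tractable.*
2. *If $N$ is not bounded by a polynomial in $d$, then under Hypothesis 1 the problem is not tractable. This holds even with $\mathrm{poly}(d)$ bits of advice per instance.*

*Proof.* The first part follows from Theorem 1.

For the second, choose a sequence of instances with $\log N/\log d\to\infty$, and put $n=\lfloor(\nu(\mathcal D)-1)/2\rfloor$. By Corollary 4, $n\to\infty$ and $d=2^{o(n)}$. Pass to a subsequence with distinct values of $n$.

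Suppose that the problem is tractable. Run Algorithm 2, giving it as advice the instance, the $2n+1$ tests, and any advice of the sleeping algorithm. This takes $\mathrm{poly}(d)=2^{o(n)}$ bits. The per-round time is $2^{o(n)}T^{O(1)}$. By Lemma 2, the regret is $2^{o(n)}T^{1-\min\{\delta,1/2\}}$. This contradicts Hypothesis 1. $\square$

Algorithm 2 maps i.i.d. examples to i.i.d. pairs $(S_t,\ell_t)$. So an efficient no-regret algorithm for the i.i.d. adversary alone would already give the DNF learner described in Section 3.

### 5.3 Necessity of the Hypothesis

**Proposition 6.** *If Hypothesis 1 fails, then some family of DAGs with superpolynomially many paths is tractable with $\mathrm{poly}(d)$ bits of advice.*

*Proof.* Take a learner that violates the hypothesis, with regret $R=g(n)T^{1-\delta}$. We may assume that $g(n)\ge n$ is an integer. For each $n\ge3$ on which the learner works, put $m=\lfloor(n-1)/2\rfloor$ pairs of parallel edges in series, followed by a path of $g(n)$ edges. This graph has $2^m$ paths and $d=2^{o(n)}$ edges.

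Let $x_t\in\{0,1\}^n$ indicate which parallel edges are asleep, padded with at least one 1. In the rounds that are not ignored, a path $V$ is asleep exactly when a monotone disjunction $\phi_V(x_t)$ is true.

We first adapt the learner to real gains $r_t\in[-1,1]$. Feed it the label 0 with probability $(1+r_t)/2$, and 1 otherwise. Predicting 0 with probability $u$ then has expected error $(1+r_t)/2-r_tu$. Let $u_t$ be the probability that a fresh run of the learner predicts 0, given the past examples and $x_t$. Written in terms of the $u_t$, the regret bound holds deterministically for every sequence of examples. Hence, for every disjunction $\phi$ and even for adaptively chosen gains,
$$\mathbb E\sum_tr_t\big(1-\phi(x_t)-u_t\big)\le R.\tag{3}$$
We replace $u_t$ by its empirical estimate from $T$ fresh runs. The expected error of the estimate is at most $1/\sqrt T$, so (3) holds with $R'=R+\sqrt T$.

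Run one such learner for each parallel edge $e$, with output $u_t^e$. We combine them as in the reduction of Blum and Mansour (2007). In each pair, pick an awake edge with probability proportional to $u_t^e$, or uniformly if the awake edges all have weight zero. Let $\bar\ell_t$ be the expected loss of this choice, and set
$$r_t^e=\tfrac12\,\mathbf 1[e\notin S_t]\,\big(\bar\ell_t-\ell_t(e)\big).$$
Then $u_t^er_t^e+u_t^{e'}r_t^{e'}=0$ for each pair $\{e,e'\}$.

Fix a path $V$ and a pair with $e\in V$. Apply (3) to $e$ with $\phi_V$, and to $e'$ with a padding variable as the disjunction. Adding the two bounds gives $\mathbb E\sum_{t:V\in\mathcal A_t}r_t^e\le2R'$. Summing over the pairs, the regret is at most $4mR'$. The time is $\mathrm{poly}(d,T)$ because $g(n)\le d$. $\square$

## 6 Tractable Instances of Specific Problems

We now compute the detour numbers and show that every instance in Figure 1 is $38$-light. Theorem 5 then gives the classification. Polynomial-time linear optimization is standard except where we discuss it. Instances with $N=1$ are light with $B=\emptyset$.

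One observation is used several times:

**(F4)** If $A$ attains the maximum defining $N$, and $\mathcal D|_{U\setminus A}$ is closed under subsets, then the instance is $1$-light.

Indeed, a member of size $r$ has $2^r\le N$ subsets in this trace, so we can take $B=U\setminus A$ and $\mathcal F=\mathcal D|_B$.

### 6.1 Online Shortest Path Problem

The actions are the source-to-sink paths of a directed acyclic graph. Suppose that at most one outgoing edge is designated at each vertex. A path can then be recovered from its undesignated edges: leave each vertex by such an edge if there is one, and by the designated edge otherwise. Designating the edges of a path $A$ shows that $N=|\mathcal D|$.

For lightness we use the heavy edges of Sleator and Tarjan (1983). Maiti et al. (2025) use a similar decomposition for bandit shortest paths. Let $P(v)$ count the paths from $v$ to the sink. At each vertex $v$ with outgoing edges, designate an edge $(v,w)$ that maximizes $P(w)$, and let $B$ contain all other edges.

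Along a source-to-sink path $P$ never increases, and each edge of $B$ at least halves it. So every such path has at most $\log N$ edges in $B$, and these edges determine it. The instance is $1$-light.

### 6.2 Online Minimum Spanning Tree Problem

More generally, let $\mathcal D$ be the set of bases of a matroid. Any independent set extends to a basis using elements of a given basis $A$. So the detours from $A$ are exactly the independent sets disjoint from $A$, and the instance is $1$-light by (F4).

The choice of $A$ hardly matters. Let $N_A$ be the number of detours from $A$. A detour from another basis $A'$ is the union of a subset of $A\setminus A'$ and a detour from $A$. Also $|A\setminus A'|=|A'\setminus A|\le\log N_A$. Therefore $N_A\le N\le N_A^2$.

For a spanning tree $A$ of a connected loopless graph $G$, the number $N_A$ counts the forests of $G-A$. Put $\Pi=\prod_v(1+\deg_{G-A}v)$. Rooting a forest and recording each vertex's parent edge shows that $N_A\le\Pi$.

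Conversely, order the vertices, and let $v$ have $b_v$ edges to earlier vertices and $f_v$ edges to later ones in $G-A$. If each vertex picks at most one edge to an earlier vertex, the result is a forest, and different choices give different forests. The same holds in the reverse order. So
$$N_A^2\ge\prod_v(1+b_v)(1+f_v)\ge\Pi,$$
and $\sqrt\Pi\le N\le\Pi^2$.

For example, connected graphs with $O(\log d)$ more edges than vertices are tractable. They can have $d^{\Omega(\log d)}$ spanning trees, as one sees by joining about $\log d$ cycles of equal length at a vertex.

### 6.3 Online $k$-Subsets Problem

This is the uniform matroid, so it is $1$-light and
$$N=\Phi(d-k,k)\le\min\{(d+1)^k,\,2^{d-k}\}.$$
If $k\ge d/2$, then $N=2^{d-k}$. Otherwise $N\ge\Phi(\lceil d/2\rceil,k)$. So $N$ is polynomially bounded on a family exactly when $\min\{k,(d-k)/\log d\}$ is bounded.

### 6.4 Online $k$-Truncated Permutations Problem

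The actions are the matchings of size $k$ in $K_{k,m}$, where $m\ge k$. An action is determined by its detour from $A$, since each left vertex not covered by the detour uses its edge in $A$. Thus $N=m!/(m-k)!\ge2^{k-1}$.

When $N\ge2$, every action has $k\le2\log N$ elements, so the instance is $2$-light with $B=U$. Since $(m/3)^k\le N\le m^k$ and $m\le d\le m^2$, the detour number is polynomially bounded exactly when $k$ is bounded.

### 6.5 Online Bipartite Matching Problem

Kale, Lee and Pál take the actions to be the maximal matchings. We treat that version in all simple graphs, and then perfect matchings in simple bipartite graphs.

**Maximal matchings.** Fix a maximal matching $A$. For any maximal matching $V$, the set $V\cap A$ consists of the edges of $A$ that touch no edge of $V\setminus A$. So the detour determines $V$, and $N=|\mathcal D|$.

By maximality of $A$, each $e\in V\setminus A$ touches some $e'\in A$. The pair $\{e,e'\}$ consists of consecutive edges on a path or cycle of $V\triangle A$. It can share a vertex only with the pairs of the previous and the next $V$-edge on that component. So we can select at least $|V\setminus A|/3$ vertex-disjoint pairs.

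Choose one edge from each selected pair, and extend the result to a maximal matching. Different choices give different matchings, because the two edges of a pair touch. Hence $|V\setminus A|\le3\log N$, and the instance is $3$-light with $B=U\setminus A$.

Maximal matchings can be listed with polynomial delay, by applying the algorithm of Tsukiyama et al. (1977) to the line graph. So linear optimization takes time $N\cdot\mathrm{poly}(d)$.

**Perfect matchings.** The symmetric difference of two distinct perfect matchings contains a cycle. So they have different traces on the complement of any forest. In particular, $N=|\mathcal D|$. We will find a forest outside which most perfect matchings have few edges.

Let $\psi(z)=z\ln(1/z)+(1-z)\ln(1-z)$. Gurvits (2011), building on Schrijver (1998), proved the Bethe lower bound on the permanent. For a bipartite graph, it states that every doubly stochastic matrix $x$ supported on the edges satisfies
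$$\ln|\mathcal D|\ge\sum_e\psi(x_e).\tag{4}$$

We claim that every probability vector $z_1\ge z_2\ge\cdots>0$ satisfies
$$\sum_i\psi(z_i)\ge\frac14\sum_{i\ge3}z_i.\tag{5}$$
The function $\psi$ is concave on $[0,\frac12]$ and vanishes at both ends. So $f(z)=\psi(z)/z$ is nonnegative and nonincreasing on $(0,\frac12]$. The claim is trivial if $z_1=1$, and there are two other cases.

1. Suppose $z_1\le\frac12$. Then $z_i\le\frac13$ for $i\ge3$, and (5) follows from $f(\frac13)=\ln\frac43>\frac14$.
2. Suppose $y=1-z_1\in(0,\frac12)$. Since $\psi(z_1)=-\psi(y)$, the left side of (5) equals $\sum_{i\ge2}z_i(f(z_i)-f(y))$. All these terms are nonnegative, and $z_i\le y/2$ for $i\ge3$. On $(0,\frac12]$, the function
$$f(z)-\ln(1/z)=-1+\sum_{j\ge1}\frac{z^j}{j(j+1)}$$
lies in $[-1,-\ln2]$. So $f(y/2)-f(y)\ge2\ln2-1>\frac14$, which gives (5).

Let $V$ be a uniformly random perfect matching, and put $x_e=\Pr[e\in V]$. At each vertex, rank the incident edges by decreasing $x_e$. Let $B_1$ contain the edges ranked third or later at some endpoint. Summing (5) over all vertices and applying (4) gives
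$$\mathbb E|V\cap B_1|\le8\ln N\le6\log N.$$

The edges outside $B_1$ form vertex-disjoint paths and cycles. Let $B_2$ contain one edge from each of these cycles, and put $B=B_1\cup B_2$. The complement of $B$ is a forest.

If no edge of $V\cap B_1$ touches one of the cycles, then that cycle alternates with respect to $V$. Such cycles can be switched independently, so there are at most $\log N$ of them. Therefore $|B_2|\le\log N+2|V\cap B_1|$ for every $V$, and $\mathbb E|V\cap B|\le19\log N$.

By Markov's inequality, at least half of the perfect matchings have at most $38\log N$ edges in $B$. Their traces on $B$ are distinct, so the instance is $38$-light.

### 6.6 Online Minimum Cut Problem

Following Kale, Lee and Pál, a cut is any edge set whose removal separates the source from the sink. This decision set is closed under supersets. In any such decision set, every subset of $U\setminus A$ is a detour from $A$. So the instance is $1$-light by (F4), and $N=2^{d-\lambda}$, where $\lambda$ is the size of a smallest action. To optimize over cuts, take all edges of negative weight together with a minimum cut of the remaining graph.

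### 6.7 Other Problems

A decision set closed under subsets contains $\emptyset$. So $N=|\mathcal D|$, and the instance is $1$-light by (F4). Theorem 5 therefore covers independent sets, knapsack solutions and all other packing problems with efficiently testable feasibility, whose actions can be listed in time $N\cdot\mathrm{poly}(d)$.

The conclusions of Theorem 5 also hold for every problem whose actions have $O(\log d)$ elements. Its instances with $N\ge d$ are $O(1)$-light, and the proof of hardness needs no others.

## 7 Conclusion

For the standard online combinatorial optimization problems, Hypothesis 1 implies that a family of instances stays tractable in the sleeping setting exactly when it has polynomially many detours. The hardness found by Kale, Lee and Pál thus extends from their gadgets to every family of DAGs or matchings whose actions are too numerous to list. Among matroids there are tractable families with superpolynomially many actions, and Algorithm 1 handles all of them.

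We have not classified all decision sets. The unions of prefixes in Section 5.1 have test dimension much smaller than $\log N$, so our upper and lower bounds do not meet on them. We also do not know whether the simple paths of a graph with cycles, or the inclusion-minimal cuts of a graph, always form a light instance. Finally, it would be useful to derive Hypothesis 1 from a standard exponential-time assumption.

## References

- J. Balogh, A. Bernshteyn, M. Delcourt, A. Ferber, and H. T. Pham. Sunflowers in set systems with small VC-dimension. arXiv:2408.04165, 2024.
- B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 1970.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
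- J. Bruck, J. Gao, and A. Jiang. Weighted Bloom filter. *ISIT*, 2006.
- A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. *COLT*, 2016.
- S. Deng, D. Hsu, and J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287, 2024.
- I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
- E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, and D. Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. arXiv:2003.03490, 2020.
- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 2007.
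- L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844, 2011. See also L. Gurvits and A. Samorodnitsky, Bounds on the permanent and some applications, *FOCS*, 2014.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- S. Kale, C. Lee, and D. Pál. Hardness of online sleeping combinatorial optimization problems. *NIPS*, 2016. arXiv:1509.03600.
- V. Kanade and T. Steinke. Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 2014.
- M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.
- A. R. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *STOC*, 2001.
- W. M. Koolen, M. K. Warmuth, and D. Adamskiy. Open problem: Online sabotaged shortest path. *COLT*, 2015.
- H. Luo and R. E. Schapire. Achieving all with no parameters: Adaptive NormalHedge. *COLT*, 2015. arXiv:1502.05934.
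- A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. *COLT*, 2025.
- G. Neu and M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. *NIPS*, 2014.
- N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.
- A. Schrijver. Counting 1-factors in regular bipartite graphs. *Journal of Combinatorial Theory, Series B*, 1998.
- H. Shayestehmanesh, S. Azami, and N. A. Mehta. Dying experts: Efficient algorithms with optimal regret bounds. arXiv:1910.13521, 2019.
- S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 1972.
- D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.
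- S. Tsukiyama, M. Ide, H. Ariyoshi, and I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM Journal on Computing*, 1977.
- G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
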